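# Comparing the Averaging Time and the Mean-Square Rate of the Gossip Algorithm over Large Classical & Quantum Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected state of the gossip algorithm converges at the same rate over classical and quantum networks with the same topology and clocks. This paper asks whether the same holds for the error of an actual run, whose rate the spectral gap fixes only up to a constant factor. For the usual mixing parameter $\alpha=1/2$, it is shown that the ratio of the quantum to the classical $\epsilon$-averaging time has a limit as $\epsilon\to0$, and that this limit lies between $1$ and $1+O(\log\log N/\log N)$. The bound is uniform over connected networks with $N\ge3$ vertices, clock distributions, transition probabilities and qudit dimensions. The two mean-square convergence rates are shown to be exactly equal once $N$ exceeds a very large threshold that depends only on $\alpha\in(0,1)$. They are equal for every $N$ on edge-transitive topologies with equal edge probabilities. Some restriction is necessary: for $\alpha>4/5$, quantum gossip can be strictly slower in mean square on the path with four vertices.

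## 1 Introduction

In the gossip algorithm, a network reaches agreement through a random sequence of pairwise exchanges. Boyd, Ghosh, Prabhakar and Shah [1] measured its speed by the $\epsilon$-averaging time. They bounded this time from both sides, with different constants, by the spectral gap of the expected update. The mean-square error is governed by a different operator, the second moment of the update [1, 2, 3].

Mazzarella, Sarlette and Ticozzi [4] carried the algorithm over to quantum networks, where each exchange is a random swap of two qudits. Jafarizadeh [5] introduced non-uniform clock distributions and reduced the optimization of quantum gossip to the classical problem. His reduction rests on Aldous' conjecture, proved by Caputo, Liggett and Richthammer [6], by which the two expected updates have the same spectral gap. Recent work bounds the higher eigenvalues of the expected update [7, 8, 9].

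These results average over the sequence of edges before measuring the error. They show that the classical and quantum averaging times agree up to a constant factor, and individual runs can differ completely. When $N\ge4$ is a power of two, some finite sequence of exchanges gives exact classical consensus, while none gives exact quantum consensus from all initial states [10]. Li, Li, Wu and Qi [11], working with clique updates, expressed the quantum mean-square rate through a matrix of exponential size, and observed numerically that it need not follow the classical rate. On the complete graph, revealing the sequence of edges doubles the mixing time of the underlying shuffle [12].

The question addressed here is whether the reduction of [5] holds for the averaging time itself, and for the mean-square rate. To our knowledge it has not been considered. We obtain four results.

- With mixing parameter $\alpha=1/2$, the limiting ratio of the two averaging times as $\epsilon\to0$ is $1+O(\log\log N/\log N)$, uniformly over connected topologies and clocks (Theorem 3).
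- On sufficiently large networks the two mean-square rates are equal (Theorem 2). For $\alpha=1/2$, every component of the quantum error that has no classical counterpart decays faster by nearly a full spectral gap, and this margin is asymptotically sharp.
- On edge-transitive topologies with equal edge probabilities, the mean-square rates are equal for every $N$ (Theorem 1).
- For $\alpha>4/5$, the mean-square rates can differ on four vertices (Proposition 2). So the equality is not a formal consequence of Aldous' conjecture.

Section 2 describes the classical algorithm and its convergence rates. Section 3 describes the quantum algorithm and lists the known results that we use. Section 4 compares the two algorithms, first on particular topologies and then on all large networks. Section 5 concludes the paper.

## 2 Classical Gossip Algorithm (CGA)

There are $N\ge3$ agents. At each step agent $i$ wakes with probability $P_i$ and calls its neighbour $j$ with probability $P_{ij}$. The edge $e=\{i,j\}$ is therefore used with probability $w_e=P_iP_{ij}+P_jP_{ji}$. We assume throughout that the edges with $w_e>0$ form a connected graph on all $N$ agents. With non-uniform clocks, every such distribution $w$ can be realized [5].

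Let $\Pi_e$ be the transposition of $i$ and $j$, and let $D_e=I-\Pi_e$. When $e$ is used, the state is multiplied by
$$W_e=(1-\alpha)I+\alpha\Pi_e,\qquad 0<\alpha<1 .$$
The model of [1, 5] has $\alpha=1/2$. For weights $a$, put $L(a)=\sum_e a_eD_e$, the sum being over unordered pairs. With $q=\alpha w$ and $L=L(q)$, the expected update is $I-L$. On $\mathbb R^N$ we have $D_e=b_eb_e^T$, where $b_e=\mathbf e_i-\mathbf e_j$.

These operators act in every representation of the symmetric group $S_N$. Let $V_\lambda$ be the real orthogonal irreducible representation indexed by the partition $\lambda\ne(N)$. Its *level* is $N-\lambda_1$. The classical error lives in $V=V_{(N-1,1)}=\mathbf 1^\perp$, the only representation of level one.

Let $\gamma_\lambda$ be the smallest eigenvalue of $L$ on $V_\lambda$, and let $\gamma=\gamma_{(N-1,1)}$. Let $\phi_\lambda(t)$ be the product of the first $t$ updates on $V_\lambda$. Unmarked norms are Euclidean or Hilbert–Schmidt, and logarithms are natural.

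### Mean-Square Convergence Rate

On matrices $X$ over $V_\lambda$, define the self-adjoint operator $\mathcal L(X)=X-\sum_ew_eW_eXW_e$. Expanding gives
$$\mathcal L(X)=(1-\alpha)(LX+XL)+\alpha\sum_eq_e(X-\Pi_eX\Pi_e)=LX+XL-\alpha\sum_eq_eD_eXD_e. \tag{1}$$
Let $\mu_\lambda$ be its smallest eigenvalue, and let $\mu_C=\mu_{(N-1,1)}$. The first form of (1), and the test matrices $vv^T$ in the second, give
$$2(1-\alpha)\gamma_\lambda\le\mu_\lambda\le2\gamma_\lambda. \tag{2}$$

We use the Perron–Frobenius theorem for positive maps [13] in the following form. If $X\mapsto\mathbb E[BXB^T]$ is self-adjoint for a bounded random matrix $B$, then its norm is an eigenvalue with a positive semidefinite eigenvector.

In particular, $\mu_\lambda$ has an eigenvector $X\succeq0$ with $\|X\|=1$, and hence $X\preceq I$. Since $\mathbb E\|\phi_\lambda(t)\|^2=\langle I,(\mathrm{id}-\mathcal L)^tI\rangle$, it follows that
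$$(1-\mu_\lambda)^t\le\mathbb E\|\phi_\lambda(t)\|^2\le(\dim V_\lambda)(1-\mu_\lambda)^t. \tag{3}$$
Thus $\mu_C$ is the classical mean-square rate.

### Averaging Time

**Definition 1** ([1]). The $\epsilon$-averaging time of the classical algorithm is
$$T_C(\epsilon)=\sup_{x(0)\neq0}\ \inf\bigl\{t:\ \Pr\bigl(\|x(t)-x_{ave}\mathbf 1\|\ge\epsilon\|x(0)\|\bigr)\le\epsilon\bigr\}.$$

The norm $Z_\lambda(t)=\|\phi_\lambda(t)\|_{op}$ is at most one, non-increasing and submultiplicative. We may therefore define
$$\Lambda_\lambda(p)=-\lim_{t\to\infty}\frac1t\log\mathbb E Z_\lambda(t)^p,\qquad r_\lambda=\sup_{p>0}\frac{\Lambda_\lambda(p)}{1+p},$$
allowing the value $+\infty$. The function $\Lambda_\lambda$ is concave and non-decreasing, and $\Lambda_\lambda(p)/p$ is non-increasing. By (3), $\Lambda_\lambda(2)=-\log(1-\mu_\lambda)$.

The next lemma is a large deviation argument of a standard kind. The device of inserting a short word between two products is taken from Feng [14].

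**Lemma 1.** *For all large $t$, the probability $\Pr(Z_\lambda(t)\ge e^{-rt})$ is at most $e^{-rt}$ if $0<r<r_\lambda$, and at least $e^{-rt}$ if $r>r_\lambda$.*

*Proof.* The first claim is Markov's inequality. For the second, put $f(t,u)=\Pr(Z_\lambda(t)\ge e^{-u})$ for $t\ge1$ and $u\ge0$.

By connectivity and absolute irreducibility, finitely many products $M_j$ of the $W_e$ with $w_e>0$ span all matrices over $V_\lambda$. The empty product is allowed. By compactness, there is $c>0$ with $\max_j\|AM_jB\|_{op}\ge c\|A\|_{op}\|B\|_{op}$ for all $A,B$. Each $M_j$ occurs with positive probability as a segment of a run. Placing such a segment between two independent runs, and using that $Z_\lambda$ is non-increasing, gives a constant $C$ with
$$f(t+t',u+u'+C)\ge e^{-C}f(t,u)f(t',u'). \tag{4}$$

Let $\mathcal S\subset\mathbb R^2$ consist of the points $t^{-1}\bigl(u+C,\ C-\log f(t,u)\bigr)$ with $f(t,u)>0$. Suppose that its convex hull misses $(-\infty,r)^2$. A separating line then gives $\beta\in[0,1]$ such that, whenever $f(t,u)>0$,
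$$f(t,u)^{1-\beta}\le e^{C+\beta u-rt}.$$

If $\beta=1$, then $Z_\lambda(t)\le e^{C-rt}$ almost surely, so $\Lambda_\lambda(p)\ge pr$ for all $p$. If $\beta<1$, put $p=\beta/(1-\beta)$. For every $p'>p$,
$$\mathbb EZ_\lambda(t)^{p'}=\int_0^\infty p'e^{-p'u}f(t,u)\,du=O\bigl(e^{-(1+p)rt}\bigr).$$
Both cases give $r_\lambda\ge r$, a contradiction.

Hence some convex combination of points of $\mathcal S$, with coefficients $\beta_j$ and parameters $(t_j,u_j)$, has both coordinates below $r$. Concatenating $\lceil\beta_jt/t_j\rceil$ blocks of each type by (4) proves the claim. ∎

## 3 Quantum Gossip Algorithm

Now each vertex holds a qudit of dimension $d\ge2$. When the edge $e$ is used, the density matrix becomes $(1-\alpha)\rho+\alpha U_e\rho U_e^\dagger$, where $U_e$ swaps the two qudits. The limit $\rho^*$ is the symmetrization of $\rho(0)$. We define $T_Q(\epsilon)$ as in Definition 1, with $\rho(t)$ and $\rho^*$ in place of $x(t)$ and $x_{ave}\mathbf 1$.

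Expanding $\rho$ in generalized Gell-Mann matrices turns the update into the action of $W_e$ on $(\mathbb R^{d^2})^{\otimes N}$ [5]. By Schur–Weyl duality, this space contains exactly the irreducible representations with at most $d^2$ rows. Taking minima over those $\lambda\neq(N)$, set
$$\mu_Q=\min_\lambda\mu_\lambda,\qquad r_Q=\min_\lambda r_\lambda,\qquad r_C=r_{(N-1,1)}.$$
Clearly $\mu_Q\le\mu_C$ and $r_Q\le r_C$. Density matrices span the Hermitian matrices. So by (3), the worst-case value of $\mathbb E\|\rho(t)-\rho^*\|^2$ is $(1-\mu_Q)^t$ up to factors independent of $t$.

**Proposition 1.** *For $\alpha=1/2$, as $\epsilon\to0$,*
$$T_C(\epsilon)\sim\frac{\log(1/\epsilon)}{r_C},\qquad T_Q(\epsilon)\sim\frac{\log(1/\epsilon)}{r_Q}.$$

*Proof.* The trace of $L$ on $V$ is $1$, so $\gamma\le1/(N-1)\le 1/2$. We also have $\mathbb EZ_{(N-1,1)}(t)\ge(1-\gamma)^t$. Together with (2) and $\Lambda_\lambda(p)\le\max(1,p)\Lambda_\lambda(1)$, this gives
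$$\tfrac13\log\frac1{1-\min(\gamma_\lambda,1/2)}\le r_\lambda,\qquad r_C\le\Lambda_{(N-1,1)}(1)\le\log\frac1{1-\gamma}. \tag{5}$$
So $r_C$ and $r_Q$ are positive and finite.

The relative error is at most $\max_\lambda Z_\lambda(t)$, so the first part of Lemma 1 gives the upper bounds. Conversely, fix a basis of $n$ admissible initial states. Then $\max_\lambda Z_\lambda(t)$ is at most a constant $C$ times the largest of their relative errors. These errors are non-increasing, so $\Pr(Z_\lambda(t)\ge C\epsilon)\le n\epsilon$ from the averaging time onwards. The second part of Lemma 1 gives the lower bounds. ∎

We use three known results.

**(A)** [6] For non-negative weights $a$ and a vertex $v$, the octopus inequality holds in every representation:
$$\Bigl(\sum_{i\ne v}a_{iv}\Bigr)\sum_{i\ne v}a_{iv}D_{iv}\ \succeq\sum_{i<j;\ i,j\ne v}a_{iv}a_{jv}D_{ij}.$$
Moreover, $\gamma_\lambda\ge\gamma$ for all $\lambda\ne(N)$.

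**(B)** [8, Proposition 3] Let $H_t$ be the matrix $e^{-tL}$ on $\mathbb R^N$, and use its off-diagonal entries as weights. Then $L(H_t)\preceq tL$ in every representation.

**(C)** A consequence of Lieb's concavity theorem [15]: for $\sigma,\sigma'\succeq0$, the quantity $\operatorname{tr}(\sqrt\sigma\sqrt{\sigma'})$ does not decrease when the same partial trace is applied to both.

## 4 Comparison of the Convergence Rates

### 4.1 A Topology with $N=4$ Vertices

**Proposition 2.** *Let $\alpha>4/5$. On the path with $w_{23}=\delta$ and $w_{12}=w_{34}=(1-\delta)/2$, we have $\mu_Q<\mu_C$ for every $d\ge2$ and all small $\delta>0$.*

*Proof.* In each of $V_{(3,1)}$ and $V_{(2,2)}$, the vectors fixed by $\Pi_{12}$ and $\Pi_{34}$ form a line, spanned by a unit vector $v$. By (1), the kernel of $\mathcal L$ at $\delta=0$ is spanned by $vv^T$. First-order perturbation theory gives
$$\mu_\lambda=\delta\bigl(1-(v^TW_{23}v)^2\bigr)+O(\delta^2).$$
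In $V_{(3,1)}$, $v=(1,1,-1,-1)/2$ and $v^TW_{23}v=1-\alpha$. In $V_{(2,2)}$, the transpositions $\Pi_{12}=\Pi_{34}$ and $\Pi_{23}$ are reflections in lines meeting at $60^\circ$, so $v^TW_{23}v=1-3\alpha/2$. The second value has the larger modulus when $\alpha>4/5$. ∎

### 4.2 Edge-Transitive Topologies

The next lemma is a resolvent version of Chen's moving particle lemma [16], which corresponds to $z=0$. Its proof is the induction of [6], carried out with one negative weight.

**Lemma 2.** *Let $0<z<\gamma$, let $e$ be a pair of vertices, and let $c=b_e^T(L-z)^{-1}b_e$, computed on $V$. Then $D_e(L-z)^{-1}D_e\preceq cD_e$ on every $V_\lambda$.*

*Proof.* It suffices to show that $L-D_e/c\succeq z$ on $V_\lambda$. On $V$ this holds by the choice of $c$. We prove the following claim by induction on $N$: if the weights $a$ are non-negative except possibly on $e$, and $L(a)\succeq z$ on $V$, then $L(a)\succeq z$ on every $V_\lambda$.

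The case $N=2$ is trivial. For $N\ge3$, choose $v\notin e$. Its total weight $a_v=\sum_ia_{iv}$ is positive, because $z>0$. On the other vertices put $a'_{ij}=a_{ij}+a_{iv}a_{jv}/a_v$. By (A), $L(a)\succeq L(a')$.

Let $x'\in\mathbb R^{N-1}$ have zero sum, and extend it to $x$ by $x_v=\sum_ia_{iv}x'_i/a_v$. Then
$$x'^TL(a')x'=x^TL(a)x\ge z\min_{m\in\mathbb R}\|x-m\mathbf 1\|^2\ge z\|x'\|^2.$$
So $a'$ satisfies the hypothesis of the claim. If $\lambda$ has level at least two, the restriction of $V_\lambda$ to $S_{N-1}$ has no trivial component. By induction, $L(a)\succeq L(a')\succeq z$ on $V_\lambda$. ∎

**Theorem 1.** *Let $w$ be uniform on the edges of a connected edge-transitive graph, and let $\ell_2,\dots,\ell_N$ be the eigenvalues of $L$ on $V$. For all $\alpha\in(0,1)$ and $d\ge2$, we have $\mu_Q=\mu_C=\theta$, where $\theta$ is the unique root in $(0,2\gamma)$ of*
$$\sum_{j=2}^N\frac{\ell_j^2}{2\ell_j-\theta}=1. \tag{6}$$
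*This choice of $w$ maximizes both rates among all distributions on the edges of the graph.*

*Proof.* Since $\sum_j\ell_j=2\alpha$, the left side of (6) increases from $\alpha$ to $\infty$, so the root exists and is unique. By (A), the matrix
$$X=L(2L-\theta)^{-1}=\tfrac12I+\tfrac\theta4(L-\theta/2)^{-1}$$
is positive definite on every $V_\lambda$. By (1),
$$\mathcal L(X)-\theta X=\sum_eq_e(D_e-\alpha D_eXD_e).$$

On $V$, the number $\kappa=b_e^TXb_e$ is the same for all edges. Moreover $\alpha\kappa=\sum_eq_e\kappa=\operatorname{tr}(LX)=1$. Hence $\mathcal L(X)=\theta X$ on $V$, and $\mu_C\le\theta$.

On $V_\lambda$, Lemma 2 and $D_e^2=2D_e$ give $D_eXD_e\preceq\kappa D_e$. Therefore $\mathcal L(X)\succeq\theta X$. Pairing this with a positive semidefinite eigenvector for $\mu_\lambda$ gives $\mu_\lambda\ge\theta$.

Finally, each $\mu_\lambda$ is a concave function of $w$ that is invariant under automorphisms. Averaging over automorphisms proves optimality. ∎

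For $\alpha=1/2$, the complete graph has $\mu_Q=\gamma=1/(N-1)$. The cycle with four vertices has $\gamma=1/4$ and $\mu_Q=(9-\sqrt{17})/16$.

### 4.3 Mean-Square Rate over Large Networks

Put $\eta=32\log\log N/\log N$ and $N_1=e^{400}$, so that $\eta<1/2$ for $N\ge N_1$. These constants have not been optimized.

**Theorem 2.** *Let $N\ge N_1$ and $\alpha\le1-\eta$. For every connected network and every $\lambda$ of level at least two,*
$$\mu_\lambda\ge\mu_C+2(1-\alpha-\eta)\gamma. \tag{7}$$
*In particular, $\mu_Q=\mu_C$ for every $d\geq2$.*

The margin is asymptotically sharp. On the complete graph with uniform $w$, the operator $L$ is scalar on each $V_\lambda$. So $\mu_\lambda=2(1-\alpha)\gamma_\lambda$, and
$$\mu_{(N-2,2)}-\mu_C=2(1-\alpha)(1-2/N)\gamma.$$

To prove the theorem, we regard a representation of level $k$ as $k$ particles that exclude each other. We show that the particles of a slow mode are rarely close together, so that they may be replaced by particles without exclusion.

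Let $\Omega_k$ be the set of $k$-tuples of distinct vertices. By the branching rule, a representation $V_\lambda$ of level $k$ occurs in $\mathbb R^{\Omega_k}$ but not in $\mathbb R^{\Omega_{k-1}}$ (see [9, Lemma 5.1]). Its elements therefore sum to zero in each coordinate. Extending them by zero, we regard $V_\lambda$ as a subspace of $V^{\otimes k}$ consisting of functions supported on $\Omega_k$.

On $(\mathbb R^N)^{\otimes k}$, let $L^{[k]}=\sum_eq_e(I-\Pi_e^{\otimes k})$. Let $L^{\oplus k}$ be the sum of $k$ copies of $L$, one acting in each factor. For $x\in\Omega_k$, direct calculation gives
$$(L^{[k]}-L^{\oplus k})f(x)=\sum_{m<n}q_{x_mx_n}\nabla_{mn}f(x). \tag{8}$$
Here $\nabla_{mn}f(x)=f(i,i)+f(j,j)-f(i,j)-f(j,i)$, where $(i,j)=(x_m,x_n)$ and only coordinates $m,n$ are displayed. Comparison through (8) goes back to Liggett [17, Chapter VIII].

#### Removing the Exclusion

**Lemma 3.** *Let $R$ be a finite product of transpositions and of operators $e^{-sL}$ with $s\ge0$. Let $B$ be its matrix on $\mathbb R^N$, and let $R_k$ be its action on $(\mathbb R^N)^{\otimes k}$. For $g$ supported on $\Omega_k$,*
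$$\|(B^{\otimes k}-R_k)^Tg\|\le\sum_{m<n}\Bigl(\sum_xg(x)^2(BB^T)_{x_mx_n}\Bigr)^{1/2}.$$

*Proof.* Move all transpositions to the right and discard them. This relabels the weights in the exponentials and changes neither side. We may thus take $R=R[0,\tau]$, where $R[u,u']$ is the ordered exponential of $-L(q(\cdot))$ over $[u,u']$, with piecewise constant weights $q(\cdot)$.

Let $B_u$ be the matrix of $R[u,\tau]$ on $\mathbb R^N$. For an arbitrary $f$, put $g_u=R_k[0,u]^Tg$ and $f_u=B_u^{\otimes k}f$. Differentiating $\langle g_u,f_u\rangle$ and using (8) gives
$$\langle g,(B^{\otimes k}-R_k)f\rangle=\sum_{m<n}\int_0^\tau\sum_{x\in\Omega_k}q_{x_mx_n}(u)\,g_u(x)\,\nabla_{mn}f_u(x)\,du. \tag{9}$$

Fix $m<n$ and put $v_{ij}=B_u^Tb_{ij}\neq0$. By Cauchy–Schwarz, the corresponding term is at most $\sqrt{I_1I_2}$, where
$$I_1=\int_0^\tau\sum_xq_{x_mx_n}\,g_u(x)^2\,\|v_{x_mx_n}\|^2\,du,\qquad I_2=\int_0^\tau\sum_xq_{x_mx_n}\frac{(\nabla_{mn}f_u(x))^2}{\|v_{x_mx_n}\|^2}\,du.$$

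*Bound on $I_1$.* Jensen's inequality gives $g_u^2\le R_k[0,u]^T(g^2)$. Let $\bar g$ be the marginal of $g^2$ on coordinates $m,n$. We have $\|v_{ij}\|^2=\nabla_{12}(B_u^{\otimes2}I)(i,j)$. So $I_1$ is at most the right side of (9) for $k=2$, with $\bar g$ in place of $g$ and the identity matrix in place of $f$. Since $\bar g$ vanishes on the diagonal,
$$I_1\le\langle\bar g,BB^T-I\rangle=\sum_xg(x)^2(BB^T)_{x_mx_n}.$$

*Bound on $I_2$.* Let $\Gamma\succeq0$ be the partial trace of $ff^T$ onto factor $m$, so that $\operatorname{tr}\Gamma=\|f\|^2$. Fix $(x_m,x_n)=(i,j)$. Then $\nabla_{mn}f_u$ is obtained by contracting $f$ with $v_{ij}$ in factors $m$ and $n$, and applying $B_u$ in the other factors. Since $\|B_u\|_{op}\le1$, its sum of squares over the other coordinates is at most $\|v_{ij}\|^2\,v_{ij}^T\Gamma v_{ij}$. Also,
$$\sum_{i\ne j}q_{ij}(u)\,v_{ij}v_{ij}^T=2B_u^TL(q(u))B_u=\frac{d}{du}\bigl(B_u^TB_u\bigr).$$
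Hence $I_2\le\operatorname{tr}\bigl(\Gamma(I-B^TB)\bigr)\le\|f\|^2$. Taking the supremum over unit vectors $f$ proves the lemma. ∎

#### Slow Pairs Are Spread Out

**Lemma 4.** *Let $h$ be a symmetric non-negative $N\times N$ matrix with zero diagonal. Suppose that $L^{[2]}h\le(2-\eta)\gamma h$ entrywise. Then every symmetric stochastic matrix $M$ satisfies*
$$\sum_{i,j}M_{ij}h_{ij}^2\le10N^{-\eta/2}\|h\|^2.$$

*Proof.* Call the left side $\Sigma$. Put $K_{ij}=M_{ij}h_{ij}$ for $i\ne j$, and $K_{ii}=\sum_{j\ne i}K_{ij}$. The matrix $K$ is non-negative and diagonally dominant, hence positive semidefinite. We have $\langle K,h\rangle=\Sigma$, and Cauchy–Schwarz gives $\|K\|^2\le2\Sigma$ and $\|K\mathbf 1\|^2\le4\Sigma$.

The hypothesis implies $e^{-tL^{[2]}}h\ge e^{-(2-\eta)\gamma t}h$ entrywise. In (9) with $R=e^{-tL}$, $g=h$ and $f=K$, the integrand is non-negative; this is Liggett's correlation inequality. Therefore
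$$e^{-(2-\eta)\gamma t}\,\Sigma\le\langle h,e^{-tL^{[2]}}K\rangle\le\langle h,H_tKH_t\rangle\le\|h\|\,\|H_tKH_t\|.$$
Splitting $K$ into blocks along $\mathbb R\mathbf 1\oplus V$ gives
$$\|H_tKH_t\|^2\le e^{-4\gamma t}\|K\|^2+\frac2N\|K\mathbf 1\|^2\le\Bigl(2e^{-4\gamma t}+\frac8N\Bigr)\Sigma.$$
Choose $t$ so that $e^{-4\gamma t}=1/N$. ∎

#### Representations of Low Level

In the next lemma we keep $q$ fixed and treat $\alpha$ in (1) as a free parameter, so that $\alpha=0$ is allowed.

**Lemma 5.** *Let $N\ge N_1$ and $0\le\alpha<1$. If $\lambda$ has level $2\le k\le(\log N)^3$, then*
$$\mu_\lambda\ge\min\bigl\{(1-\alpha)\gamma_\lambda+2\gamma,\ \ \mu_C+2(1-\alpha)\gamma\bigr\}-\eta\gamma.$$

*Proof.* Suppose not. Let $X\succeq0$ be a unit eigenvector for $\mu_\lambda$. We regard $X$ as a matrix on $(\mathbb R^N)^{\otimes k}$ whose rows and columns lie in $V_\lambda$.

*Step 1: $X$ is spread out.* For $i\ne j$, let $\chi_{ij}$ be the diagonal projection onto the tuples that contain both $i$ and $j$. Put $h_{ij}=\|\chi_{ij}X\|$ and $h_{ii}=0$. Then $\|h\|^2=k(k-1)$.

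Take the inner product of $\mathcal L(X)=\mu_\lambda X$ with $\chi_{ij}X$, using the first form of (1). If $i',j'$ are the images of $i,j$ under the transposition $e$, then $\langle\chi_{ij}X,\Pi_eX\rangle$ and $\langle\chi_{ij}X,\Pi_eX\Pi_e\rangle$ are both at most $h_{ij}h_{i'j'}$. The rows of $\chi_{ij}X$ lie in $V_\lambda$, so $\langle\chi_{ij}X,XL\rangle\ge\gamma_\lambda h_{ij}^2$.

Dividing by $h_{ij}$ gives
$$L^{[2]}h\le\bigl(\mu_\lambda-(1-\alpha)\gamma_\lambda\bigr)h\le(2-\eta)\gamma h.$$
At entries with $h_{ij}=0$ this inequality is trivial.

Now apply Lemma 3 to each column of $X$, followed by Cauchy–Schwarz and Lemma 4 with $M=BB^T$. For every product $R$ as in Lemma 3,
$$\|(B^{\otimes k}-R_k)^TX\|^2\le\binom k2\sum_{i<j}(BB^T)_{ij}h_{ij}^2\le10\binom k2^2N^{-\eta/2}. \tag{10}$$

*Step 2: the system without exclusion.* On matrices over $V^{\otimes k}$, define
$$\mathcal F(Y)=(1-\alpha)\bigl(L^{\oplus k}Y+YL^{\oplus k}\bigr)+\alpha\sum_eq_e\bigl(Y-\Pi_e^{\otimes k}Y\Pi_e^{\otimes k}\bigr).$$
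Form a random product $R$ by running $e^{-s(1-\alpha)L}$ for time $T$, and inserting each $\Pi_e$ at the points of an independent Poisson process of rate $\alpha q_e$. Then
$$e^{-T\mathcal L}X=\mathbb E\bigl[R_kXR_k^T\bigr],\qquad e^{-T\mathcal F}Y=\mathbb E\bigl[B^{\otimes k}Y(B^{\otimes k})^T\bigr]. \tag{11}$$

By Perron–Frobenius, the smallest eigenvalue of $\mathcal F$ has a unit eigenvector $Y\succeq0$. Let $\sigma_m$ be the partial trace of $Y^2$ onto factor $m$, and put $Y_1=\sqrt{\sigma_1}$. By (C),
$$\operatorname{tr}\bigl(Y\Pi_e^{\otimes k}Y\Pi_e^{\otimes k}\bigr)\le\operatorname{tr}(Y_1\Pi_eY_1\Pi_e).$$
Since $\|Y_1\|=1$, it follows that
$$\langle Y,\mathcal FY\rangle\ge\langle Y_1,\mathcal LY_1\rangle+2(1-\alpha)\sum_{m=2}^k\operatorname{tr}(\sigma_mL)\ge\mu_C+2(1-\alpha)\gamma. \tag{12}$$

*Step 3: comparison.* Both $R_k$ and $B^{\otimes k}$ are contractions, and $X$ is symmetric. So (10) bounds the distance between $R_k^TXR_k$ and $(B^{\otimes k})^TXB^{\otimes k}$ by $4k^2N^{-\eta/4}$. Take inner products with $X$ and average. By (11) and (12),
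$$e^{-T\mu_\lambda}\le e^{-T(\mu_C+2(1-\alpha)\gamma)}+4k^2N^{-\eta/4}.$$

Choose $T=1/\gamma$. By (2), $\mu_C+2(1-\alpha)\gamma\le4\gamma$. So, by our supposition, the two exponentials differ by at least $e^{-4}\eta$. The last term is at most $4(\log N)^{-2}$, which is smaller than $e^{-4}\eta$. This is a contradiction. ∎

#### Proof of Theorem 2

First let $k>(\log N)^3$. Here we compare with the complete graph, as in [7, 8, 9]. At $t=\log(2N)/\gamma$, every entry of $H_t$ is at least $1/(2N)$.

The sum of all transpositions acts on $V_\lambda$ as the sum of the contents of $\lambda$, which is at most $N(\lambda_1-1)/2$. Hence $\sum_{i<j}D_{ij}\succeq Nk/2$ on $V_\lambda$. By (B),
$$\gamma_\lambda\ge\frac{k\gamma}{4\log(2N)}\ge2\gamma\log N.$$
Since $1-\alpha\ge1/\log N$, the bounds (2) give $\mu_\lambda\ge4\gamma\ge\mu_C+2\gamma$.

Now let $2\le k\le(\log N)^3$. For $\alpha=0$ we have $\mu_\lambda=2\gamma_\lambda$ and $\mu_C=2\gamma$, and Lemma 5 gives
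$$\gamma_\lambda\ge(2-\eta)\gamma. \tag{13}$$
Apply Lemma 5 again, with the given $\alpha$. Inserting (13) and $2\gamma\ge\mu_C$ yields (7). ∎

### 4.4 Averaging Time over Large Networks

In this subsection $\alpha=1/2$, and $\Lambda$ stands for $\Lambda_{(N-1,1)}$.

**Theorem 3.** *There is an absolute constant $C$ with the following property. For $\alpha=1/2$, every connected network with $N\ge3$ vertices, all clock and transition probabilities, and every $d\ge2$,*
$$1\le\lim_{\epsilon\to0}\frac{T_Q(\epsilon)}{T_C(\epsilon)}\le1+C\,\frac{\log\log N}{\log N}.$$

Theorem 2 will give a lower bound on $r_Q$. A matching upper bound on $r_C$ requires the fourth moment of the classical error. All implied constants below are absolute.

**Lemma 6.** *For $N\ge N_1$, we have $\Lambda(4)\ge\bigl(\tfrac74-O(N^{-1/2})\bigr)\gamma$.*

*Proof.* For $S\subseteq\{1,2,3,4\}$, let $L_S$ be the action of $L$ on $V^{\otimes4}$ in which transpositions act simultaneously on the factors in $S$. Since $q=w/2$,
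$$I-\sum_ew_eW_e^{\otimes4}=\frac18\sum_{S\ne\emptyset}L_S.$$
Let $\nu$ be the smallest eigenvalue of this operator. Each $W_e^{\otimes4}$ is a projection, so $\mathbb E\|\phi_{(N-1,1)}(t)\|^4\le N^2(1-\nu)^t$. Hence $\Lambda(4)\ge\nu$.

Let $E_S$ be the projection onto the invariants of the action on the factors in $S$. For $|S|=2$, let $G_S$ be the projection onto the components of level two. By (A) and (13):

- $L_S\succeq\gamma I$ if $|S|=1$;
- $L_S\succeq\gamma\bigl(I-E_S+\tfrac12G_S\bigr)$ if $|S|=2$;
- $L_S\succeq\gamma(I-E_S)$ if $|S|=3$.

There are fourteen such sets, and $L_{\{1,2,3,4\}}\succeq0$. It therefore suffices to prove that
$$\frac12\sum_{|S|=2}G_S\ \succeq\sum_{|S|\in\{2,3\}}E_S-O(N^{-1/2})I. \tag{14}$$
Let $\Theta=I-\mathbf 1\mathbf 1^T/N$, and let $f\in V^{\otimes4}$ be a unit vector, viewed as a function of four vertices.

The components of $V\otimes V$ of level at most one consist of the matrices $\Theta\operatorname{diag}(y)\Theta$. These satisfy $\|\Theta\operatorname{diag}(y)\Theta\|^2\ge(1-2/N)\|y\|^2$. Hence the projection of $F\in V\otimes V$ onto them has squared norm at most $\frac N{N-2}\sum_iF_{ii}^2$. Applying this to the slices of $f$ gives
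$$\langle f,G_{\{m,n\}}f\rangle\ge\sum_{x:\,x_m\ne x_n}f(x)^2-\frac2{N-2}.$$

For $|S|\in\{2,3\}$, the invariants of $V^{\otimes S}$ are spanned by $\sum_i(\Theta\mathbf e_i)^{\otimes S}$, whose squared norm is at least $N-3$. Writing $y$ for the coordinates outside $S$, we obtain
$$\langle f,E_Sf\rangle\le\frac1{N-3}\sum_y\Bigl(\sum_if(i,\dots,i,y)\Bigr)^2.$$
Separate the at most two values of $i$ that occur in $y$, and apply Cauchy–Schwarz to each part. This gives
$$\langle f,E_Sf\rangle\le\sum_{x:\ S\text{ is a block of }x}f(x)^2+O(N^{-1/2}),$$
where the *blocks* of $x$ are its maximal sets of equal coordinates.

For every $x$, half the number of pairs of unequal coordinates is at least the number of blocks of size two or three. Indeed, for block sizes $4$, $3{+}1$, $2{+}2$, $2{+}1{+}1$ and $1{+}1{+}1{+}1$, the inequality reads $0\ge0$, $\tfrac32\ge1$, $2\ge2$, $\tfrac52\ge1$ and $3\ge0$. This proves (14). ∎

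*Proof of Theorem 3.* By Proposition 1, the limit exists and equals $r_C/r_Q\ge1$. By (A) and (5), it is at most $3$. We may therefore assume that $N\ge N_1$.

Since $\gamma\le1/(N-1)$ and $\mu_C\le2\gamma$,
$$\Lambda(1)\le\gamma+O(\gamma/N),\qquad\Lambda(2)=\mu_C+O(\gamma/N).$$

For $p\ge1$ we have $\Lambda(p)\le\max(1,p/2)\Lambda(2)$, and so $\Lambda(p)/(1+p)\le\Lambda(2)/2$.

For $0<p\le1$, concavity gives two upper bounds:
$$\Lambda(p)\le(2-p)\Lambda(1)-(1-p)\Lambda(2),\qquad\Lambda(p)\le\Lambda(2)-\Bigl(1-\frac p2\Bigr)\bigl(\Lambda(4)-\Lambda(2)\bigr).$$
Let $A(p)$ be their average with weights $5/9$ and $4/9$. Then $A(1)\le\Lambda(2)$, and by Lemma 6,
$$A(0)=\frac{10}9\Lambda(1)+\frac13\Lambda(2)-\frac49\Lambda(4)\le\frac{\gamma+\mu_C}3+O(N^{-1/2}\gamma).$$

Since $A$ is affine, $A(p)/(1+p)$ is a convex combination of $A(0)$ and $A(1)/2$. Also $\mu_C/2\le(\gamma+\mu_C)/3$. We conclude that
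$$r_C\le\frac{\gamma+\mu_C}3+O(N^{-1/2}\gamma).$$

On the other hand, if $\lambda$ has level at least two, Theorem 2 gives
$$r_\lambda\ge\frac{\Lambda_\lambda(2)}3\ge\frac{\mu_\lambda}3\ge\frac{\gamma+\mu_C}3-\frac23\eta\gamma.$$
Thus $r_Q\ge r_C-O(\eta\gamma)$. By (A) and (5), $r_Q\ge\gamma/3$, and the theorem follows. ∎

## 5 Conclusion

We have compared classical and quantum gossip through the error of a run. On large networks the mean-square rates are equal. For $\alpha=1/2$ and $\epsilon\to0$, the averaging times agree up to a factor that tends to one as the network grows. Both statements are uniform in the topology, the clocks and the qudit dimension.

Under the hypotheses of Theorem 2, the clocks that maximize the quantum mean-square rate can therefore be found from a semidefinite program with a matrix constraint of order $(N-1)^2$. It maximizes $s$ over the edge distributions $w$, subject to $\sum_ew_eW_e\otimes W_e\preceq(1-s)I$ on $V\otimes V$. On edge-transitive topologies of any size, the optimum is given by (6).

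Two questions are left open. The threshold $N_1$ is far beyond any practical size, and we do not know whether $\mu_Q=\mu_C$ on every smaller network when $\alpha=1/2$. By Proposition 2, a proof would have to use the value of $\alpha$. We also do not know whether the limit in Theorem 3 is exactly one for all large $N$.
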